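\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\Pacc}{P_{\mathrm{acc}}}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\epsilon}{\varepsilon}

\title{The critical acceptance probability of automatically calibrated approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential approximate Bayesian computation (ABC) can be calibrated by accepting a fixed proportion $\Pacc$ of the simulations at each time. We determine how small this proportion must be. We consider state space models with additive noises of positive density, whose dynamics are either linear, or smooth with small noise and an ergodic zero-noise limit. Let $h$ be the sum of the positive Lyapunov exponents.

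If $\Pacc<e^{-h}$, the targets of the self-calibrated algorithm of Ebert et al.\ (2019) locate the hidden state and the dynamics to within a constant multiple of the noise level, on average over an infinite time horizon. This requires tail and observability conditions, and finite non-zero exponents when the unknown parameter enters the transition. If $\Pacc>e^{-h}$, no acceptance rule achieves this, whatever its distance, summary statistic or kernel. Under further regularity conditions, the time-averaged total variation error of the ABC forecasts vanishes as $\Pacc\to0$, uniformly in the noise level. Examples include a random walk, explosive autoregressions and partially observed chaotic maps.
\end{abstract}

\section{Introduction}

\subsection{Automatically calibrated ABC}

When the emission density of a state space model is intractable, one can filter by simulating observations and keeping those that fall within a threshold $\epsilon_t$ of the real one \citep{jasra2012}. \citet{ebert} place this filter inside an SMC$^2$ algorithm, so that static parameters and states are inferred together. They take $\epsilon_t$ to be the quantile of order $\Pacc$ of the simulated distances. A whole sequence of tuning parameters is thereby replaced with one number.

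That number fixes the cost of an acceptance, but it no longer fixes the accuracy. If the simulations drift away from the data, the threshold grows, poor simulations are accepted, and the next threshold may be larger still. The consistency theorem of \citet{ebert} concerns a fixed horizon and thresholds chosen beforehand. It leaves open whether this feedback is stable and how $\Pacc$ should be chosen.

\subsection{Inference over long horizons}

Long-horizon theory for ABC has mainly treated prescribed thresholds and strongly mixing hidden chains; see the review of \citet{jasra2015}. In that setting the filtering bias is $O(\epsilon)$ uniformly in time \citep{jasra2012}, and parameter estimates have an asymptotic bias that vanishes with $\epsilon$ \citep{deansingh,dean}. The mixing assumption excludes the random walk in the first example of \citet{ebert}. Its constants also degenerate as the state noise decreases. It thus says little about nearly deterministic chaotic models, which are an important use of simulation-based inference \citep{wood,fasiolo}. Results under weaker assumptions exist for exact and likelihood-based filters \citep{vh2008,vh2009,douc,sanz}, which do not have this feedback.

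The closest analogue of our result is the data-rate theorem of control theory. An unstable linear system can be followed over a digital channel when the rate exceeds the sum of the logarithms of the moduli of its unstable eigenvalues, and not when it is smaller \citep{tatikonda,nair}. There are versions for nonlinear dynamics \citep{kawan} and for sensors \citep{li}. Over a channel, the bound is attained by designing an encoder and a decoder together. In ABC the acceptance region is simply a ball around the noisy observation, and the resulting target is not a conditional law of the true state.

\subsection{Our contributions and plan}

We show that $\log(1/\Pacc)$ plays the role of a data rate, and that the quantile rule attains the best possible critical value without modification. Under the hypotheses of Section~\ref{sub:results}, its targets track the state and the dynamics when $\Pacc<e^{-h}$ (Theorem~\ref{theo:main}). No acceptance rule does so when $\Pacc>e^{-h}$ (Theorem~\ref{theo:converse}). On a torus with known transition law, the positive result also holds with finitely many particles (Proposition~\ref{pro:finite}). Theorem~\ref{theo:accuracy} gives convergence to the exact forecasts as $\Pacc\to0$, under additional regularity but without any ergodicity.

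The converse adapts the volume argument behind data-rate theorems. The main work lies in the positive result, which to our knowledge is the first sharp condition for the stability of quantile-calibrated ABC.

Section~\ref{sec:background} describes the models, Section~\ref{sec:method} states the results, and Section~\ref{sec:examples} applies them. Proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{State space model}

The state space $\mathsf X$ is $\R^d$ or the flat torus $\T^d$, with distance $|x-x'|$ and closed balls $B(x,r)$. Given a parameter $\theta\in\Theta$ with prior $\pi$, the model is
\begin{equation}\label{eq:model}
 X_t=F_\theta(X_{t-1})+\sigma\xi_t,\qquad Y_t=H(X_t)+\sigma\eta_t\in\R^q .
\end{equation}
The noises $\xi_t$ and $\eta_t$ are independent, with densities $f_\theta$ and $g_\theta$ that the algorithm never evaluates. The number $\sigma\in(0,1]$ is the noise level. The law of $X_0$ does not depend on $\theta$ and has a finite logarithmic moment.

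The data come from a fixed value $\theta^*$, and we write $F=F_{\theta^*}$. Let $\Delta(\theta)$ be the least $r$ such that $F_\theta=F+\varphi_\theta$ with $\varphi_\theta:\mathsf X\to\R^d$ bounded by $r$ and $r$-Lipschitz. It measures the error in the dynamics. We set $\Theta_L=\{\theta:\Delta(\theta)\le L\sigma\}$.

\subsection{Lyapunov exponents}

For a matrix $G$ with singular values $s_i$, put $\omega(G)=\prod_i\max(1,s_i)$. This is the norm of $G$ on the exterior algebra, so it is submultiplicative. If $DF$ is bounded and $\mu$ is an ergodic $F$-invariant probability, Kingman's theorem gives
\begin{equation}\label{eq:h}
 n^{-1}\log\omega\big(DF^n(x)\big)\longrightarrow h\qquad\text{$\mu$-a.e.\ and in }L^1(\mu).
\end{equation}
The constant $h$ is the sum of the positive Lyapunov exponents. If $F(x)=Ax$, the exponents are $\log|\lambda_i|$ for the eigenvalues $\lambda_i$ of $A$, and $e^h=\prod_i\max(1,|\lambda_i|)$.

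\section{Methodology}\label{sec:method}

\subsection{Targets}

Write $\alpha=\Pacc\in(0,1)$ and fix the data. Let $\Q$ be the law of a simulation $(\tilde\theta,\tilde X,\tilde Y)$ from the prior and \eqref{eq:model}, with noises $\tilde\xi,\tilde\eta$. Set $\A_t=\{|\tilde Y_t-Y_t|\le\epsilon_t\}$ and $\A_{s:t}=\A_s\cap\dots\cap\A_t$. The \emph{quantile rule} defines the thresholds recursively by
\[
 \Q(\A_t\mid\A_{1:t-1})=\alpha .
\]
These are the quantiles that the algorithm of \citet{ebert} estimates. Let $\Q_t=\Q(\cdot\mid\A_{1:t})$. The target $\pi_t$ is the law of $(\tilde\theta,\tilde X_t)$ under $\Q_t$.

Let $\Q_{t,\theta,x}$ be the law of the simulation restarted from $(\theta,x)$ at time $t$. For an event $E$ depending on $\tilde\theta$ and on the simulation after time $t$, the Markov property gives
\begin{equation}\label{eq:basic}
 \Q_{t+n}(E)=\alpha^{-n}\int\pi_t(d\theta,dx)\,\Q_{t,\theta,x}(E\cap\A_{t+1:t+n}).
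\end{equation}

A \emph{general rule} replaces the indicator of $\A_t$ with $k_t(\tilde Y_t)$, where $k_t:\R^q\to[0,1]$ may depend in any way on $\sigma$ and on the entire data sequence. Its acceptance probability is $a_t=\Q_{t-1}[k_t(\tilde Y_t)]$.

We measure the error of a target by
\[
 \mathcal E_t(R)=\pi_t\big\{(\theta,x):|x-X_t|+\Delta(\theta)>R\sigma\big\}.
\]
A rule \emph{tracks} if for every $\delta>0$ there is $R<\infty$ such that, for all small $\sigma$,
\begin{equation}\label{eq:track}
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathcal E_t(R)\le\delta\qquad\text{a.s.}
\end{equation}
Here $R$ does not depend on $\sigma$. ``For all small $\sigma$'' means for $\sigma\le\sigma_0$, where $\sigma_0$ may depend on the constants already chosen. \emph{In the linear case below it means for every $\sigma\in(0,1]$.} The \emph{frequency} of a set of integers is its upper density.

\subsection{Particle algorithm}\label{sub:algo}

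The simplest implementation maintains a population of pairs $(\theta,x)$. At each time it does the following.
\begin{enumerate}
\item Draw $N_\theta$ parents uniformly with replacement, and simulate one step of \eqref{eq:model} from each.
\item Retain the $\lceil\alpha N_\theta\rceil$ offspring whose simulated observations are nearest to $Y_t$.
\end{enumerate}
This is the scheme of \citet{ebert} with one state and one simulated observation per parameter, resampling at every step, and no rejuvenation move.

\subsection{Theoretical results}\label{sub:results}

We use the following hypotheses. The letter $C$ denotes finite constants that do not depend on $t$, $\sigma$ or $\theta$.
\begin{enumerate}
\item[\bf(A1)] $H$ and all $F_\theta$ are $\Lambda$-Lipschitz for some $\Lambda\ge1$. The derivative $DF$ exists and is uniformly continuous. The prior charges $\{\Delta\le r\}$ for every $r>0$.

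\item[\bf(A2)] The densities $f_\theta$, $g_\theta$ and the marginal densities of $f_\theta$ on all linear subspaces are bounded by $C$. Moreover $f_\theta(z),g_\theta(z)\ge e^{-\psi(|z|)}$, where $\psi$ is nondecreasing, $\psi(r)\ge\log(2+r)$ and $\psi(2r)\le C\psi(r)$. There is a random variable $\zeta$ with $\E\psi(\zeta)<\infty$ that stochastically dominates $|\xi_1|$ and $|\eta_1|$ under every $\theta$.

\item[\bf(A3)] One of two cases holds.\\
\emph{Linear case:} $\mathsf X=\R^d$, $H$ is linear, and $F_\theta(x)=Ax$ for all $\theta$.\\
\emph{Small-noise case:} for each $\sigma$ the true chain has an invariant probability $\mu_\sigma$, and $\mu_\sigma$ converges weakly as $\sigma\to0$ to an ergodic $F$-invariant probability $\mu$.

\item[\bf(A4)] Either $(F_\theta,f_\theta)$ does not depend on $\theta$, or all Lyapunov exponents are finite and non-zero.

\item[\bf(A5)] For all $\kappa,\delta>0$ and all large $N$, there are $c>0$ and an open set $O$ with $\mu(O)\ge1-\delta$ ($O=\R^d$ in the linear case) such that
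\[
 \max_{s\in I}\big|H(F_\theta^sx')-H(F^sx)\big|\ge c\,\big(|F_\theta^Nx'-F^Nx|+\Delta(\theta)\big)
\]
for all $x\in O$, all $(\theta,x')$, and all $I\subset\{1,\dots,N\}$ with $|I|\ge\kappa N$.
\end{enumerate}
Hypothesis (A2) allows Gaussian and skew normal noises, with $\psi(r)=C(1+r^2)$. It also allows symmetric stable noises of index below two, with $\psi(r)=C\log(2+r)$. Hypothesis (A5) is an observability condition on the noiseless system: observations at any positive fraction of the times determine the state and the dynamics. It is automatic when $F$ is known and $H$ has a Lipschitz inverse. Further cases are verified in Section~\ref{sec:examples}.

We first bound the probability that a simulation follows the true path. The proof is in Appendix~\ref{app:shadow}.

\begin{pro}\label{pro:shadow}
Assume (A1)--(A4). For all $L\ge1$ and $\gamma,\delta>0$ there are $n$ and $R$ with the following property. For all small $\sigma$, the bound
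\begin{equation}\label{eq:shadow}
 \Q_{t,\theta,x}\Big(\max_{t<s\le t+n}|\tilde Y_s-Y_s|\le R\sigma,\ \ |\tilde X_{t+n}-X_{t+n}|\le\sigma\Big)\ge e^{-n(h+\gamma)}
\end{equation}
holds for all $(\theta,x)\in\Theta_L\times B(X_t,\sigma)$ on an event determined by $X_t$ and the true noises in $(t,t+n]$. This event has probability at least $1-\delta$ when $X_t\sim\mu_\sigma$. In the linear case it depends only on the noises and has probability at least $1-\delta$.
\end{pro}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theo}\label{theo:main}
Assume (A1)--(A5) and $\Pacc<e^{-h}$. Then the quantile rule tracks. In addition:
\begin{enumerate}
\item[(i)] there is $L<\infty$ such that, for all small $\sigma$, a.s.\ $\pi_t(\Delta>L\sigma)\le2^{-t}$ for all large $t$;
\item[(ii)] for every $\delta>0$ there is $R<\infty$ such that, for all small $\sigma$, the times with $\epsilon_t>R\sigma$ a.s.\ have frequency at most $\delta$.
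\end{enumerate}
\end{theo}

The mechanism is as follows. While the thresholds are large, simulations that follow the truth are never rejected. By \eqref{eq:basic} their mass gains a factor $1/\Pacc$ per step, and by \eqref{eq:shadow} instability costs them a factor of about $e^{-h}$. Their mass cannot exceed one, so the thresholds must come down.

The value $e^{-h}$ cannot be improved, even by varying the acceptance probability over time (Appendix~\ref{app:converse}).

\begin{theo}\label{theo:converse}
Assume (A1)--(A3) and let $e^{-h}<\alpha<1$. A general rule such that $\liminf_T(a_1\cdots a_T)^{1/T}\ge\alpha$ a.s.\ for every $\sigma$ does not track. In the linear case, moreover, for all $R\ge1$,
\[
 \sup_z\pi_t\big(\Theta\times B(z,R\sigma)\big)\le\frac{CR^de^{-(t-1)h}}{a_1\cdots a_t},
\]
which tends to zero exponentially fast.
\end{theo}

On a compact state space, a fixed number of particles suffices for the whole infinite horizon (Appendix~\ref{app:finite}).

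\begin{pro}\label{pro:finite}
In the setting of Theorem~\ref{theo:main}, suppose that $\mathsf X=\T^d$ and that $(F_\theta,f_\theta)$ does not depend on $\theta$. For every $\delta>0$ there is $R$ such that, for all small $\sigma$ and all $N_\theta\ge N_0(\sigma,\delta)$, the empirical measures of the algorithm of Section~\ref{sub:algo} satisfy \eqref{eq:track}.
\end{pro}

Tracking concerns the location and spread of the target. To compare distributions, we replace (A3)--(A5) with the following hypothesis.
\begin{enumerate}
\item[\bf(A6)]
(a) $|\nabla\log g_\theta(z)|\le C\psi(|z|)$ and $\int\sup_{|w|\le1}|\nabla g_\theta(z+w)|\,dz\le C$.\\
(b) For some $k$, the map $x\mapsto(H(F^ix))_{0\le i<k}$ has a Lipschitz inverse.\\
(c) For all $\sigma$ and $u>0$, the prior charges the set $\mathcal N_u$ of those $\theta$ such that, for every $x$, the Kullback--Leibler divergence of the law of $(X_1,Y_1)$ given $X_0=x$ under $\theta^*$ with respect to that under $\theta$ is at most $u$.
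\end{enumerate}
Let $p_t$ be the ABC forecast, that is, the density of $\tilde Y_t$ under $\Q_{t-1}$. Let $p_t^*$ and $\pi_t^*$ be the exact forecast and filter under $\theta^*$, and let $\pi_t^X$ be the state marginal of $\pi_t$. The next result is proved in Appendix~\ref{app:accuracy}.

\begin{theo}\label{theo:accuracy}
Assume (A1), (A2) and (A6). For the quantile rule,
\[
 \lim_{\Pacc\to0}\ \sup_{0<\sigma\le1}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,\TV(p_t,p_t^*)=0 .
\]
Suppose also that $H$ is the identity of $\R^d$, that $\int|\nabla f_\theta|\le C$, and that $g_\theta=g$ is known and has a nowhere vanishing Fourier transform. Then the same holds for $\TV(\pi_t^X,\pi_t^*)$.
\end{theo}

\section{Examples}\label{sec:examples}

When $F_\theta=F$, hypothesis (A5) holds with $O=\mathsf X$ as soon as there is $k$ such that
\begin{equation}\label{eq:delay}
 x\mapsto\big(H(F^{im}x)\big)_{0\le i<k}\quad\text{has a Lipschitz inverse for each }m\ge1 .
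\end{equation}
Indeed, by the theorem of \citet{szemeredi}, for large $N$ every $I\subset\{1,\dots,N\}$ with $|I|\ge\kappa N$ contains a progression $s,s+m,\dots,s+(k-1)m$. The observations at these times control $|F^sx'-F^sx|$, and hence $|F^Nx'-F^Nx|$.

\subsection{Random walk and autoregressions}

The first example of \citet{ebert} is a Gaussian random walk observed through a skew normal sample, with unknown scale and shape in a compact set. Use the Euclidean distance on the raw sample. Hypotheses (A1)--(A6) hold, with $A=1$ and $h=0$. The quantile rule therefore tracks for every $\Pacc<1$, although the state has no stationary law.

Next take $X_t=aX_{t-1}+\sigma\xi_t$ and $Y_t=X_t+\sigma\eta_t$ with known $a$, $|a|>1$. Let both noises be symmetric stable, with unknown indices and scales in compact subsets of $(0,2)$ and $(0,\infty)$. The critical acceptance probability is $1/|a|$.

In higher dimension, \eqref{eq:delay} says that $(A^m,H)$ is observable for every $m$. Under (A2) and (A4), the critical value is then $\prod_i\max(1,|\lambda_i|)^{-1}$.

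\subsection{A partially observed chaotic map}

Let $F(x)=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)x$ on $\T^2$, with noises satisfying (A2). Lebesgue measure is invariant for every $\sigma$ and is ergodic for $F$. Each $F^m$ has finitely many periodic points of each period, with distinct eigenvalues at each. For such a diffeomorphism, five delays of a generic $C^2$ scalar function give an embedding \citep{takens,huke}. By Baire's theorem, \eqref{eq:delay} holds for a generic scalar $H$.

The critical value is $(3-\sqrt5)/2\approx0.382$. For $j$ copies of the map, observed through an embedding, it is the $j$th power of this number. Thus $\Pacc=0.05$ tracks three copies, while no rule with that acceptance probability tracks four.

\subsection{A chaotic map with an unknown parameter}

On $\T^1$, let $F_\theta(x)=2x+\theta\sin2\pi x$ and $H(x)=(\cos2\pi x,\sin2\pi x)$. Take a uniform prior on $[-0.1,0.1]$ and noises satisfying (A2). Here $\Delta(\theta)=2\pi|\theta-\theta^*|$.

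The map $F$ is expanding, so it has a unique absolutely continuous invariant probability $\mu$, which is ergodic. Convolution does not increase variation, so the Lasota--Yorke inequality bounds the variation of the densities of $\mu_\sigma$ uniformly in $\sigma$. Every limit of $\mu_\sigma$ is therefore absolutely continuous and invariant, which gives (A3). The exponent $h=\int\log F'\,d\mu$ is positive, which gives (A4).

For (A5), let $G_m(\theta,x)=|F_\theta^mx-F^mx|/|\theta-\theta^*|$, extended continuously to $\theta^*$. It has finitely many zeros in $x$ for each $\theta$, by analyticity and because $(F_\theta^m)'(0)=(2+2\pi\theta)^m$. By compactness, there are $c'>0$ and finitely many closed sets, each of $\mu$-measure below $\kappa^2/16$, such that for each $\theta$ and $m\le2/\kappa$ we have $G_m(\theta,\cdot)\ge c'$ outside one of them. Let $O$ be the open set of points whose first $N$ iterates visit each of these sets fewer than $\kappa^2N/8$ times. By Birkhoff's theorem, $\mu(O)\to1$ as $N\to\infty$.

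For large $N$, a set $I$ with $|I|\ge\kappa N$ has at least $\kappa N/4$ consecutive gaps of length at most $2/\kappa$. It thus contains at least $\kappa^2N/8$ pairs $(s,s+m)$ with a common $m\le2/\kappa$. If $x\in O$, one of these pairs has $G_m(\theta,F^sx)\ge c'$, so that
\[
 c'|\theta-\theta^*|\le\Lambda^m|F_\theta^sx'-F^sx|+|F_\theta^{s+m}x'-F^{s+m}x| .
\]
Since $H$ has a Lipschitz inverse, (A5) follows. When $\Pacc<e^{-h}$, both the parameter and the state are recovered to order $\sigma$.

\section{Discussion and Conclusion}

For the models considered here, the one tuning parameter left by automatic calibration has a sharp critical value. This value depends only on the instability of the dynamics. It is unaffected by the shape of the noises and by the dimension of the observations, although both affect the constants. A better distance or summary statistic cannot raise it.

The results have limits. The case $\Pacc=e^{-h}$ is not covered. The conclusions about states are time averages. Theorem~\ref{theo:main}(i) bounds the parameter error by the noise level and does not assert consistency, which should not be expected at a fixed tolerance \citep{dean}. Apart from Proposition~\ref{pro:finite}, whose particle number depends on $\sigma$, the results concern the targets. We have not bounded the Monte Carlo error of the rejuvenated SMC$^2$ algorithm.

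\begin{thebibliography}{99}\small
\bibitem[Arnold(1998)]{arnold} L.~Arnold. \emph{Random Dynamical Systems}. Springer, 1998.
\bibitem[Barron(1998)]{barron} A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 1998.
\bibitem[Dean and Singh(2011)]{deansingh} T.~A. Dean and S.~S. Singh. Asymptotic behaviour of approximate Bayesian estimators. arXiv:1105.3655, 2011.
\bibitem[Dean et~al.(2014)]{dean} T.~A. Dean, S.~S. Singh, A.~Jasra and G.~W. Peters. Parameter estimation for hidden Markov models with intractable likelihoods. \emph{Scand. J. Stat.}, 41, 2014.
\bibitem[Douc et~al.(2010)]{douc} R.~Douc, E.~Gassiat, B.~Landelle and E.~Moulines. Forgetting of the initial distribution for nonergodic hidden Markov chains. \emph{Ann. Appl. Probab.}, 20, 2010.
\bibitem[Ebert et~al.(2019)]{ebert} A.~Ebert, P.~Pudlo, K.~Mengersen, P.~Wu and C.~Drovandi. Combined parameter and state inference with automatically calibrated approximate Bayesian computation. arXiv:1910.14227, 2019.
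\bibitem[Fasiolo et~al.(2016)]{fasiolo} M.~Fasiolo, N.~Pya and S.~N. Wood. A comparison of inferential methods for highly nonlinear state space models in ecology and epidemiology. \emph{Statist. Sci.}, 31, 2016.
\bibitem[Huke(2006)]{huke} J.~P. Huke. Embedding nonlinear dynamical systems: a guide to Takens' theorem. MIMS EPrint, University of Manchester, 2006.
\bibitem[Jasra(2015)]{jasra2015} A.~Jasra. Approximate Bayesian computation for a class of time series models. \emph{Int. Stat. Rev.}, 83, 2015.
\bibitem[Jasra et~al.(2012)]{jasra2012} A.~Jasra, S.~S. Singh, J.~S. Martin and E.~McCoy. Filtering via approximate Bayesian computation. \emph{Stat. Comput.}, 22, 2012.
\bibitem[Kawan and Y\"uksel(2018)]{kawan} C.~Kawan and S.~Y\"uksel. On optimal coding of non-linear dynamical systems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[Li et~al.(2026)]{li} M.~Li, F.~Liu, Y.~Xiong, J.~Xu and T.~Liu. Sensing-limited control of noiseless linear systems under nonlinear observations. arXiv:2601.12782, 2026.
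\bibitem[Nair and Evans(2004)]{nair} G.~N. Nair and R.~J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43, 2004.
\bibitem[Ruelle(1978)]{ruelle} D.~Ruelle. An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.}, 9, 1978.
\bibitem[Sanz-Alonso and Stuart(2015)]{sanz} D.~Sanz-Alonso and A.~M. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 3, 2015.
\bibitem[Szemer\'edi(1975)]{szemeredi} E.~Szemer\'edi. On sets of integers containing no $k$ elements in arithmetic progression. \emph{Acta Arith.}, 27, 1975.
\bibitem[Takens(1981)]{takens} F.~Takens. Detecting strange attractors in turbulence. In \emph{Lecture Notes in Math.} 898. Springer, 1981.
\bibitem[Tatikonda and Mitter(2004)]{tatikonda} S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49, 2004.
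\bibitem[van Handel(2008)]{vh2008} R.~van Handel. Discrete time nonlinear filters with informative observations are stable. \emph{Electron. Commun. Probab.}, 13, 2008.
\bibitem[van Handel(2009)]{vh2009} R.~van Handel. Uniform time average consistency of Monte Carlo particle filters. \emph{Stochastic Process. Appl.}, 119, 2009.
\bibitem[Wood(2010)]{wood} S.~N. Wood. Statistical inference for noisy nonlinear ecological dynamic systems. \emph{Nature}, 466, 2010.
\end{thebibliography}

\appendix

\section{Preliminaries}

\paragraph{Frequencies.} In the small-noise case, the true chain has a positive transition density and an invariant probability, so it is positive Harris recurrent and aperiodic. Consider an event determined by $X_t$ and finitely many later noises. Along any arithmetic progression of times, its frequency is a.s.\ its probability under $X_t\sim\mu_\sigma$. If the event is open, the lower limit of this probability as $\sigma\to0$ is at least its probability under $X_t\sim\mu$. In the linear case, the events we use depend only on the noises, and the law of large numbers applies. There we take $\mu=\delta_0$.

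\paragraph{Linearisation.} Put $e_t=(\tilde X_t-X_t)/\sigma$, using the shortest representative on the torus. For $x\in\mathsf X$, let $J_s=DF(F^{s-1}x)$ and $J^{s,n}=J_n\cdots J_{s+1}$. Consider the recursion
\begin{equation}\label{eq:lin}
 \hat e_s=J_s\hat e_{s-1}+w_s,\qquad w_s=b_s+\tilde\xi_s-\xi_s,\qquad 1\le s\le n .
\end{equation}

\begin{lem}\label{lem:lin}
Fix $n$ and $M$. Suppose that $\tilde\theta\in\Theta_M$, that $|e_t|\le M$, and that all true and simulated noises in $(t,t+n]$ have norm at most $M$. Then $|\tilde Y_s-Y_s|\le C_{n,M}\sigma$ on $(t,t+n]$, and $e_{t+n}-\hat e_n\to0$ uniformly as $\sigma\to0$. Here \eqref{eq:lin} is run with $x=X_t$, $\hat e_0=e_t$, the noises shifted by $t$, and $b_s=\varphi_{\tilde\theta}(F^{s-1}x)/\sigma$. In the linear case, $e_{t+n}=\hat e_n$.
\end{lem}

\begin{proof}
By the Lipschitz bounds, both paths stay within $C_{n,M}\sigma$ of the orbit $F^sx$. The derivative $DF$ is uniformly continuous and $\varphi_{\tilde\theta}/\sigma$ is $M$-Lipschitz. Hence $e_{t+s}=J_se_{t+s-1}+w_s+o(1)$ uniformly. The remainder is zero in the linear case.
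\end{proof}

\section{Proof of Proposition~\ref{pro:shadow}}\label{app:shadow}

Consider the probability, over $\tilde\xi_s\sim f_\theta$, that $|\hat e_n|\le1/2$. Let $\Gamma_n(x,\xi_{1:n})$ be its infimum over $\theta$, $|\hat e_0|\le1$ and $|b_s|\le L$. Under the first alternative of (A4), we take only $b_s=0$. Let $x\sim\mu$. We claim that, for any $\delta>0$, there are arbitrarily large $n$ with
\begin{equation}\label{eq:claim}
 \Prob\big(\Gamma_n\ge e^{-n(h+\gamma/2)}\big)\ge1-3\delta .
\end{equation}

\paragraph{Known transition law.} We use the covering argument of \citet{ruelle}. Let $S_0=0$ and $S_s=J_sS_{s-1}+\xi_s$. Put
\[
 \mathcal G=\Big\{|\xi_1|\le M,\ \max_{s\le n}|\xi_s|\le e^{\gamma n/(10d)}\Big\}.
\]
The noise has a logarithmic moment, so $\Prob(\mathcal G)\ge1-\delta$ for a suitable $M$ and all large $n$.

Let $n$ be a multiple of $m$ and set $\rho=m\Lambda^me^{\gamma n/(10d)}$. On $\mathcal G$, the vector $S_{(i+1)m}$ lies within $\rho$ of $G_iS_{im}$, where $G_i=DF^m(F^{im}x)$. By the singular value decomposition, the $\rho$-neighbourhood of the image under $G_i$ of a ball of radius $\rho$ is covered by $C_d\,\omega(G_i)$ balls of radius $\rho$. For fixed $x$, the possible values of $S_n$ on $\mathcal G$ are therefore covered by
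\[
 \mathcal K\le(C\rho)^d\prod_{0\le i<n/m}C_d\,\omega(G_i)
\]
disjoint cells of diameter at most $1/2$.

By \eqref{eq:h}, we can choose $m$ with $m^{-1}\log C_d+\E|m^{-1}\log\omega(G_0)-h|\le\delta\gamma/10$. Invariance of $\mu$ and Markov's inequality then give $\mathcal K\le C_me^{n(h+\gamma/5)}$ with probability at least $1-\delta$.

For fixed $x$, let $\nu=\Prob(S_n\in\cdot\,,\mathcal G)$, and let $u=e^{-n(h+\gamma/3)}$. Cells of $\nu$-mass below $u$ have total mass at most $\mathcal Ku$. So for large $n$, with probability at least $1-3\delta$, the true $S_n$ lies in a cell of mass at least $u$.

Now $\hat e_n=\tilde S_n-S_n$, where $\tilde S_n$ is built from the noises $\tilde\xi_1+J_1\hat e_0,\tilde\xi_2,\dots,\tilde\xi_n$. By (A2), the density of the first of these is at least $c_Mf$ on $B(0,M)$, for some $c_M>0$. Hence $\Gamma_n\ge c_Mu$ on the event just described. This proves \eqref{eq:claim}.

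\paragraph{Finite non-zero exponents.} Extend $(J_s)$ to a two-sided stationary ergodic sequence. The matrices are bounded and the exponents are finite, so $\log\|J_1^{-1}\|$ is integrable. Oseledets' theorem \citep[Chapters 3 and 4]{arnold} gives complementary projections $P_s^+$ and $P_s^-$ onto the unstable and stable spaces at time $s$. Almost surely, $\|(J^{1,s})^{-1}P_s^+\|$ and $\|J^{-s,0}P_{-s}^-\|$ decay exponentially as $s\to\infty$. Write
\[
 \hat e_n=J^{1,n}(J_1\hat e_0+w_1+z^+)+z^-+w_n,
\]
\[
 z^+=\sum_{1<s<n}(J^{1,s})^{-1}P_s^+w_s,\qquad z^-=\sum_{1<s<n}J^{s,n}P_s^-w_s .
\]
Given the matrices and the true noises, and for all $\theta$ and $b$, the variable $|z^+|+|z^-|$ is stochastically dominated by
\[
 \sum_{1<s<n}\big(\|(J^{1,s})^{-1}P_s^+\|+\|J^{s,n}P_s^-\|\big)(L+|\xi_s|+\zeta_s),
\]
where the $\zeta_s$ are independent copies of $\zeta$. These sums are tight in $n$, by exponential decay, stationarity and the logarithmic moment. So there is $M$, independent of $n$, such that the following holds with probability at least $1-\delta$: we have $|\xi_1|,|\xi_n|\le M$, and for all $\theta$ and $b$ the event $|z^+|+|z^-|\le M$ has conditional probability at least $1/2$.

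Fix $\tilde\xi_2,\dots,\tilde\xi_{n-1}$ in this event. Require $\tilde\xi_1$ to place $J_1\hat e_0+w_1+z^+$ in the set $\{z:|z|\le1,\ |J^{1,n}z|\le1\}$, whose volume is at least $c_d/\omega(J^{1,n})$. Then require $\tilde\xi_n$ to give $|\hat e_n|\le1/2$. Both requirements involve noise values in a ball whose radius does not depend on $n$, and $f_\theta$ is bounded below there. Thus $\Gamma_n\ge c/\omega(J^{1,n})$ with $c>0$ independent of $n$. With \eqref{eq:h}, this proves \eqref{eq:claim}.

\paragraph{Return to the model.} Fix $n$ satisfying \eqref{eq:claim} and $e^{n\gamma/2}\ge2$. Choose a compact set of points $(x,\xi_{1:n},\eta_{1:n})$, of probability at least $1-4\delta$, on which the bound in \eqref{eq:claim} holds. Take $M\ge L$ that bounds the noises on a neighbourhood of this set and satisfies $2n\Prob(\zeta>M)\le\frac12e^{-n(h+\gamma/2)}$.

For bounded inputs, $\hat e_n$ is uniformly continuous in $(x,\xi_{1:n})$. Suppose that $X_t$ and the true noises lie in a small enough open neighbourhood of the compact set, and that the simulated noises have norm at most $M$. By Lemma~\ref{lem:lin}, for small $\sigma$, the vector $e_{t+n}$ is within $1/2$ of $\hat e_n$ evaluated at a point of the compact set. Hence \eqref{eq:shadow} holds with $R=C_{n,M}$. For small $\sigma$, the neighbourhood has probability at least $1-5\delta$ under $\mu_\sigma$. Since $\delta$ is arbitrary, the proposition follows. \qed

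\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

Define $\gamma>0$ by $\log(1/\alpha)=h+2\gamma$. Constants may now depend on $\alpha$. Since $g_\theta$ is bounded, there is $r_0\in(0,1]$ such that every ball of radius $r_0\sigma$ has forecast probability at most $\alpha/2$. In particular $\epsilon_t\ge r_0\sigma$.

\begin{lem}\label{lem:step}
For all $L,\rho\ge1$,
\[
 \pi_{t+1}\big(\Theta_L\times B(X_{t+1},\sigma)\big)\ge e^{-C[\psi(L+\rho)+\psi(|\xi_{t+1}|)+\psi(|\eta_{t+1}|)]}\ \pi_t\big(\Theta_L\times B(X_t,\rho\sigma)\big),
\]
where $C\ge1$ does not depend on $L$ or $\rho$.
\end{lem}

\begin{proof}
For $(\theta,x)\in\Theta_L\times B(X_t,\rho\sigma)$ we have $|F_\theta x-X_{t+1}|\le\sigma(L+\Lambda\rho+|\xi_{t+1}|)$. The simulation therefore lands in $B(X_{t+1},\sigma)$ if $\tilde\xi_{t+1}$ lies in a certain unit ball, whose centre has norm at most $L+\Lambda\rho+|\xi_{t+1}|$. It then satisfies $|\tilde Y_{t+1}-Y_{t+1}|\le r_0\sigma$ if $\tilde\eta_{t+1}$ lies in a certain ball of radius $r_0$, whose centre has norm at most $\Lambda+|\eta_{t+1}|$. Apply (A2), the inequality $\psi(a+b)\le C(\psi(a)+\psi(b))$, and \eqref{eq:basic}.
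\end{proof}

\paragraph{Step 1: a drift inequality.} Fix $L\ge1$ and $0<\delta\le1/12$. Put
\[
 U_t=-\log\pi_t\big(\Theta_L\times B(X_t,\sigma)\big)\ge0 .
\]
Lemma~\ref{lem:step} with large $\rho$, together with (A1), shows that $U_1<\infty$. With $\rho=1$ it gives
\begin{equation}\label{eq:up}
 U_t\le U_{t-1}+\Psi_t,\qquad\Psi_t=C[\psi(L+1)+\psi(|\xi_t|)+\psi(|\eta_t|)] .
\end{equation}
The $\Psi_t$ are i.i.d.\ and integrable. We choose constants in the following order, none depending on $\sigma$.
\begin{enumerate}
\item Take $K$ with $\E(\Psi_1-K)_+\le\delta\gamma$, and set $\delta'=\delta\gamma/(K+\gamma)$.
\item Take $n,R$ from Proposition~\ref{pro:shadow} for $(L,\gamma,\delta')$, and set $\kappa=\gamma/(2n(K+\gamma))$.
\item Take a multiple $N$ of $n$, and $c,O$, from (A5) for $(\kappa,\delta'/4)$.
\item Take $M$ with $2N\Prob(\zeta>M)\le\delta'/2$.
\end{enumerate}
Divide time into \emph{blocks} $(in,(i+1)n]$ and \emph{windows} $(jN,(j+1)N]$. A block is \emph{bad} if the event of Proposition~\ref{pro:shadow} fails for it. A window is \emph{regular} if $X_{jN}\in O$ and its true noises have norm at most $M$. For small $\sigma$, bad blocks and irregular windows each have frequency at most $\delta'$. A window is \emph{locking} if it is regular and at least $\kappa N$ of its thresholds are at most $R\sigma$.

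Suppose that a block $(t,t+n]$ is not bad and that all its thresholds exceed $R\sigma$. Every simulation in the event \eqref{eq:shadow} is then accepted throughout the block. So \eqref{eq:basic} gives
\begin{equation}\label{eq:down}
 U_{t+n}\le U_t+n(h+\gamma)-n\log(1/\alpha)=U_t-n\gamma .
\end{equation}
On any other block, \eqref{eq:up} bounds the increment by $-n\gamma+n(K+\gamma)+\sum_s(\Psi_s-K)_+$. In a regular window that is not locking, fewer than $\kappa N$ blocks contain a threshold at most $R\sigma$, and $\kappa Nn(K+\gamma)=\gamma N/2$. Therefore, for $j\ge1$,
\begin{equation}\label{eq:drift}
 U_{(j+1)N}-U_{jN}\le-\frac{\gamma N}2+(K+\gamma)N\,\mathbf 1\{j\text{ is locking}\}+Z_j,
\end{equation}
where
\[
 Z_j=(K+\gamma)\big(n\,\#\{\text{bad blocks in window }j\}+N\mathbf 1\{j\text{ is irregular}\}\big)+\sum_{s\in\text{window }j}(\Psi_s-K)_+ .
\]
Almost surely, the long-run average of $Z_j$ is at most $3\delta\gamma N$. Sum \eqref{eq:drift} and use $U\ge0$. This shows that locking windows have lower density at least $\kappa_1=\gamma/(4(K+\gamma))$.

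\paragraph{Step 2: the effect of a locking window.} For every $M'$ there is $R'$, independent of $\sigma$, with the following property. If a simulation is accepted throughout a locking window $(t,t+N]$, and its noises there have norm at most $M'$, then
\begin{equation}\label{eq:lock}
 |\tilde X_{t+N}-X_{t+N}|+\Delta(\tilde\theta)\le R'\sigma .
\end{equation}
Indeed, $X_{t+s}$ and $\tilde X_{t+s}$ lie within a constant times $\sigma$ of $F^sX_t$ and $F_{\tilde\theta}^s\tilde X_t$ respectively. So $|H(F_{\tilde\theta}^s\tilde X_t)-H(F^sX_t)|$ is at most a constant times $\sigma$ whenever $\epsilon_{t+s}\le R\sigma$. There are at least $\kappa N$ such $s$, and (A5) gives \eqref{eq:lock}.

We also note that, by \eqref{eq:basic}, for $\ell\le t$,
\begin{equation}\label{eq:noise}
 \Q_t\big(\text{some simulated noise in }(t-\ell,t]\text{ has norm above }M'\big)\le2\ell\alpha^{-\ell}\Prob(\zeta>M').
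\end{equation}

\paragraph{Step 3: the parameter.} Apply Steps 1 and 2 with $L=1$ and $\delta=1/12$. Choose $M'$ such that $u=2N\Prob(\zeta>M')$ satisfies $u^{\kappa_1}\le(\alpha/3)^N$. Let $L_*=\max(1,R')$.

If $\theta\notin\Theta_{L_*}$, then by \eqref{eq:lock} a simulation with parameter $\theta$ survives a locking window with probability at most $u$, whatever its starting state. There are at least $(\kappa_1-o(1))t/N$ locking windows before time $t$. Hence, for all large $t$,
\[
 \sup_{\theta\notin\Theta_{L_*}}\Q(\A_{1:t}\mid\tilde\theta=\theta)\le(\alpha/2)^t .
\]
Dividing by $\Q(\A_{1:t})=\alpha^t$ proves (i).

\paragraph{Step 4: long gaps between locking windows are rare.} Apply Steps 1 and 2 afresh, with $L=L_*$ and an arbitrary $\delta\le1/12$. Let window $j$ be locking, with end $t=(j+1)N$ large. Choose $M'$ so that the bound \eqref{eq:noise} with $\ell=N$ is at most $1/4$. By \eqref{eq:lock} and (i),
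\[
 \pi_t\big(\Theta_L\times B(X_t,R'\sigma)\big)\ge1/2 .
\]
Apply Lemma~\ref{lem:step} with $\rho=\max(1,R')$, and then \eqref{eq:up}. This gives
\begin{equation}\label{eq:reset}
 U_{(j+2)N}\le K_1+Z_{j+1},
\end{equation}
where $K_1$ depends neither on $\sigma$ nor on the past.

If windows $j+1,\dots,j+\ell$ are not locking, then \eqref{eq:drift} and \eqref{eq:reset} give
\[
 0\le K_1-(\ell-1)\gamma N/2+Z_{j+1}+\dots+Z_{j+\ell}.
\]
For $\ell\ge\ell_0=\lceil2+4K_1/(\gamma N)\rceil$, this implies $\ell\le4(Z_{j+1}+\dots+Z_{j+\ell})/(\gamma N)$. Sum over the maximal runs of non-locking windows up to a given horizon, truncating the last run. The windows preceded by $\ell_0$ consecutive non-locking windows thus have frequency at most $12\delta$.

\paragraph{Step 5: conclusion.} Let $N_1=(\ell_0+1)N$. Outside a set of times of frequency at most $12\delta$, the interval $(t-N_1,t]$ contains a locking window. Choose a new $M'$ with $2N_1\alpha^{-N_1}\Prob(\zeta>M')\le\delta$. The true noises in $(t-N_1,t]$ are bounded by $M'$ outside a further set of frequency at most $\delta$. By \eqref{eq:noise}, the simulated noises are bounded by $M'$ with $\Q_t$-probability at least $1-\delta$.

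When all of this holds, \eqref{eq:lock} and at most $N_1$ Lipschitz steps give $|\tilde X_t-X_t|+\Delta(\tilde\theta)\le R''\sigma$, with $R''$ independent of $\sigma$. The time average of $\mathcal E_t(R'')$ therefore has upper limit at most $14\delta$. The rule tracks.

For (ii), choose $M''$ with $2\Prob(\zeta>M'')\le(1-\alpha)/2$. Suppose that $\mathcal E_t(R'')\le(1-\alpha)/2$ and that the true noises at time $t+1$ are bounded by $M''$. Then $|\tilde Y_{t+1}-Y_{t+1}|\le C(R''+M'')\sigma$ with $\Q_t$-probability at least $\alpha$, so $\epsilon_{t+1}\le C(R''+M'')\sigma$. The remaining times have arbitrarily small frequency when $R''$ and $M''$ are large. \qed

\section{Proof of Theorem~\ref{theo:converse}}\label{app:converse}

Project onto the right singular directions of a matrix $G$ whose singular values exceed one, and use the marginal bound in (A2). For $R\ge1$ this gives
\begin{equation}\label{eq:anti}
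 \sup_{\theta,z}\Prob_\theta(|G\xi_1-z|\le R)\le CR^d/\omega(G).
\end{equation}
In the linear case, given $\tilde\theta$, the state $\tilde X_t$ is $\sigma A^{t-1}\tilde\xi_1$ plus an independent vector. Also $\omega(A^{t-1})\ge e^{(t-1)h}$, because a norm dominates the spectral radius. Since $\Q_t\le\Q/(a_1\cdots a_t)$, the displayed bound of the theorem follows.

In general, suppose that the rule tracks. Fix $a$ with $\log(1/\alpha)<a<h$, and put $\kappa=1-\log(1/\alpha)/a>0$. For every $n$, Markov's inequality shows that the times $t$ with $a_{t+1}\cdots a_{t+n}\ge e^{-an}$ have lower density at least $\kappa$.

We choose $R\ge1$, then $n$, then $M$, so that $2n\Prob(\zeta>M)\le e^{-an}/8$ and, for small $\sigma$, each of the following fails with frequency at most $\kappa/5$:
\begin{enumerate}
\item $\mathcal E_{t+n}(R)\le1/2$;
\item $\omega(J^{1,n})>8C(R+1)^de^{an}$ at $x=X_t$, with $C$ from \eqref{eq:anti};
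\item $\mathcal E_t(M)\le e^{-an}/8$;
\item the true noises in $(t,t+n]$ have norm at most $M$.
\end{enumerate}
Items 1 and 3 follow from tracking, and the frequency in item 1 does not depend on $n$. Item 2 is an open condition and follows from \eqref{eq:h}.

Some time $t$ satisfies all four conditions and $a_{t+1}\cdots a_{t+n}\ge e^{-an}$. Consider a simulation that starts at time $t$ with $|x-X_t|+\Delta(\theta)\le M\sigma$ and has noises bounded by $M$. By Lemma~\ref{lem:lin}, for small $\sigma$, it can have $|e_{t+n}|\le R$ only if $|\hat e_n|\le R+1$. Conditioning on everything except its first state noise, \eqref{eq:anti} bounds the probability of the latter by $e^{-an}/8$. Since $k_s\le1$, we obtain
\[
 \tfrac12\le\Q_{t+n}(|e_{t+n}|\le R)\le e^{an}\int\pi_t(d\theta,dx)\,\Q_{t,\theta,x}(|e_{t+n}|\le R)\le\tfrac38,
\]
which is a contradiction. \qed

\section{Proof of Proposition~\ref{pro:finite}}\label{app:finite}

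Let $\hat\Q_t$ be the empirical law of the retained particles together with their ancestral lines, and let $\hat\pi_t$ be its marginal. Write $o(1)$ for terms that vanish in probability as $N_\theta\to\infty$, conditionally on the data and on the population at time $t$, and uniformly in both.

Let $E$ be a data-dependent event for the simulation on $(t,t+n]$. Let $\Phi_s\in[0,1]$ be its $\Q$-probability given the simulation up to time $s$. By Chebyshev's inequality, the mean of $\Phi_s$ over the offspring at time $s$ is $\hat\Q_{s-1}(\Phi_{s-1})+o(1)$. Selection multiplies this mean by at most $N_\theta/\lceil\alpha N_\theta\rceil$, with equality if every offspring with $\Phi_s>0$ is retained. Thus
\[
 \hat\Q_{t+n}(E)\le\alpha^{-n}\int\hat\pi_t(d\theta,dx)\,\Q_{t,\theta,x}(E)+o(1),
\]
with equality up to $o(1)$ when $E$ implies acceptance at the realised thresholds. Also, each threshold is at least $r_0\sigma$ with probability tending to one. Consequently Lemma~\ref{lem:step}, the mass inequality behind \eqref{eq:down}, and \eqref{eq:noise} all hold for the particles, up to additive errors $o(1)$ in the masses.

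Here $\Delta\equiv0$, so Step 3 is not needed. Choose the constants of Step 1 with $L=1$, and fix a small $\sigma$. For $\lambda\in(0,1/4)$, put
\[
 m_t=\hat\pi_t\big(\Theta\times B(X_t,\sigma)\big),\qquad\hat U_t=\log\frac{1+\lambda}{m_t+\lambda}\in[0,\log(2/\lambda)] .
\]
Suppose that the relevant errors are at most $\lambda/2$. Then $\hat U$ satisfies \eqref{eq:up}, because $e^{-\Psi_t}\le1/2$. It satisfies \eqref{eq:reset} with $K_1$ increased by $\log2$. It satisfies \eqref{eq:down} with an extra term $\sqrt\lambda$, provided that $m_t\ge\sqrt\lambda$.

Lemma~\ref{lem:step} with $\rho=\sqrt d/\sigma$ covers the whole torus and gives $m_t\ge c_\sigma e^{-\Psi_t}-o(1)$ for some $c_\sigma>0$. So the blocks that start with $m_t<\sqrt\lambda$ have arbitrarily small frequency when $\lambda$ is small and $N_\theta$ is large. We count them as bad.

Each window involves finitely many error terms. By the martingale strong law, the frequency of windows in which one of them exceeds $\lambda/2$ tends to zero as $N_\theta\to\infty$. For each such window and its successor, add $\gamma N+\log(2/\lambda)$ to $Z_j$.

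Taking $\lambda$ small and then $N_\theta$ large, we find that $\hat U$ satisfies \eqref{eq:drift} and \eqref{eq:reset} with $Z_j$ of average at most $4\delta\gamma N$. The constants $K_1$ and $\ell_0$ depend on neither $\sigma$ nor $\lambda$. Steps 4 and 5 now apply, the errors in \eqref{eq:noise} being controlled by the martingale strong law along residue classes modulo $N_1$. They give \eqref{eq:track} with $19\delta$ in place of $\delta$. \qed

\section{Proof of Theorem~\ref{theo:accuracy}}\label{app:accuracy}

Measure states and observations in units of $\sigma$. This preserves Lipschitz constants and divergences, so we may take $\sigma=1$. Let $v$ be the volume of the unit ball of $\R^q$. Put $\delta=\alpha^{1/(q+2)}$ and $\rho_t=\min(\epsilon_t,\delta)$. For a function $p$, let $\bar p(y)$ and $\underline p(y)$ be its supremum and infimum over $B(y,\delta)$. By (A6a), $\int(\bar p_t-\underline p_t)\le C\delta$.

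\paragraph{Forecasts.} We adapt the cumulative log-score argument of \citet{barron}. Shrinking each acceptance ball to radius $\rho_t$ gives
\[
 \alpha^T=\Q(\A_{1:T})\ge\Big(\prod_{t\le T}v\rho_t^q\Big)\ \Q\Big[\prod_{t\le T}\underline g_{\tilde\theta}\big(Y_t-H(\tilde X_t)\big)\Big].
\]
Restrict $\tilde\theta$ to $\mathcal N_u$, change the measure to the product of $\pi(\cdot\mid\mathcal N_u)$ and the exact smoothing law under $\theta^*$, and apply Jensen's inequality. By (A6a), $\E\log(g_\theta/\underline g_\theta)(\eta_1)\le C\delta$. Averaging over the data therefore yields
\begin{equation}\label{eq:score}
 \E\sum_{t\le T}\log\frac{p_t^*(Y_t)}{\alpha/(v\rho_t^q)}\le-\log\pi(\mathcal N_u)+T(u+C\delta).
\end{equation}
If $\epsilon_t\le\delta$, then $\alpha\le v\rho_t^q\,\bar p_t(Y_t)$. Otherwise $\alpha/(v\rho_t^q)=\delta^2/v$. In both cases, $\alpha/(v\rho_t^q)\le\bar p_t(Y_t)+\delta^2/v$.

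For $t>k$, fit a noiseless orbit to $Y_{t-k},\dots,Y_{t-1}$, to within one unit of the best fit, and extend it by one step. By (A6b), the resulting predictor $\hat y_t$ satisfies
\[
 |Y_t-\hat y_t|\le W_t:=C\Big(1+\sum_{s=t-k}^t(|\xi_s|+|\eta_s|)\Big).
\]
Let $\chi_t$ be the probability density proportional to $(1+|y-\hat y_t|)^{-q-1}$, and set $\tilde p_t=\bar p_t+\delta\chi_t$. Then
\[
 \tilde p_t\ge p_t,\qquad\int\tilde p_t\le1+C\delta,\qquad\bar p_t+\delta^2/v\le\tilde p_t\max\{1,\delta/(v\chi_t)\}.
\]
The function $\tilde p_t$ depends only on $Y_{1:t-1}$, and its normalisation is within $C\delta$ of $p_t$ in total variation. By Pinsker's inequality, the $t$th term of \eqref{eq:score} has expectation at least $\E\,\TV(p_t,p_t^*)^2-C\tau$, where
\[
 \tau=\delta+\E\log_+\big(C\delta(1+W_t)^{q+1}\big).
\]
The number $\tau$ depends on neither $t$ nor $\sigma$, and it tends to zero with $\alpha$ by dominated convergence. The first $k$ terms have expectations bounded below, by the same argument with $\hat y_t=0$ and the logarithmic moment of $X_0$. Divide \eqref{eq:score} by $T$, let $T\to\infty$, and then let $u\to0$. The time average of $\E\,\TV(p_t,p_t^*)^2$ has upper limit at most $C\tau$. This proves the first assertion.

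\paragraph{Filters.} We deconvolve, as \citet{vh2008} does for exact filters. Let $r_t$ and $r_t^*$ be the ABC and exact predictive densities of the state, so that $p_t=r_t*g$ and $p_t^*=r_t^**g$. Both are mixtures of translates of the $f_\theta$.

Given $u>0$, choose a Gaussian density $\phi$ with $\|f_\theta*\phi-f_\theta\|_1\le u$ for all $\theta$. The Fourier transform of $g$ has no zeros, so Wiener's theorem provides $w\in L^1$ with $\|\phi-g*w\|_1\le u$. Hence
\[
 \|r_t-r_t^*\|_1\le4u+\|w\|_1\|p_t-p_t^*\|_1 .
\]

Let $\epsilon_t(y)$ be the threshold when $Y_t=y$. The ABC filter is then proportional to $r_t(x)$ times the average of $g$ over $B(y-x,\epsilon_t(y))$. For nonnegative functions $a$ and $b$, the total variation distance between their normalisations is at most $\|a-b\|_1/\|a\|_1$. Apply this with $a(x)=r_t^*(x)g(y-x)$, integrate against $p_t^*(y)$, and use (A6a):
\[
 \E\big[\TV(\pi_t^X,\pi_t^*)\mathbf 1\{\epsilon_t\le\delta\}\mid Y_{1:t-1}\big]\le\|r_t-r_t^*\|_1+C\delta .
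\]
If $\epsilon_t(y)>\delta$, then $\underline p_t(y)\le\delta^2/v$. The set of such $y$ in $B(\hat y_t,\delta^{-1/q})$ therefore has $p_t$-probability at most $C\delta$, and so
\[
 \Prob(\epsilon_t>\delta)\le\Prob(W_t>\delta^{-1/q})+\E\,\TV(p_t,p_t^*)+C\delta .
\]
Average the last three bounds over time, let $\alpha\to0$, and then let $u\to0$. \qed

\end{document}
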